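\documentclass{article}
\usepackage{amsfonts,amssymb}
\usepackage[leqno]{amsmath}
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\mathbb{E}_s}

\title{\bf Parabolic optimal control with at most $\sigma$ switchings:\\
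Reaching the global optimum in polynomial time with $o(\sigma)$ additional switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking problems for the heat equation controlled by binary switches, each of which may be operated at arbitrary times but at most $\sigma$ times. We show that, in time polynomial in $\sigma$ and $1/\eps$, one can compute a binary control with $\sigma+o(\sigma)$ switchings whose objective value exceeds the global minimum for $\sigma$ switchings by at most $\eps$. This holds for one switch with any form function in $H^{-1}$, and for any fixed number of switches with form functions in $L^2$. For one switch, four additional switchings suffice at the price of a factor $\exp(O(\log^3\sigma))$ in the running time. Without additional switchings, the same algorithm closes any fixed fraction of the gap left by the convex hull relaxation in polynomial time. The proofs combine a multiscale dynamic program with an approximate convexity property of the set of switching patterns.
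\end{abstract}

\section{Introduction}\label{sec:intro}

This paper investigates the cost of global optimization for the following problem with a fixed number $n$ of binary switches:
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
\min\quad & \tfrac12\,\|y-y_{\mathrm d}\|_{L^2(Q)}^2\\
\text{s.t.}\quad & \partial_t y-\Delta y=\sum_{j=1}^n u_j(t)\,\psi_j\quad\text{in }Q:=\Omega\times(0,T),\\
& y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0\ \text{ in }\Omega,\\
\text{and}\quad & u\in D(\sigma).
\end{aligned}\right.
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$, a horizon $T>0$, form functions $\psi_j\in H^{-1}(\Omega)$, and states $y_0\in L^2(\Omega)$ and $y_{\mathrm d}\in L^2(Q)$. For an integer $\sigma\ge1$ and a nonempty set $U\subseteq\{0,1\}^n$ of admissible configurations,
\[
D(\sigma):=\big\{u\in BV(0,T;\R^n)\colon u(t)\in U\text{ a.e.},\ |u_j|_{BV(0,T)}\le\sigma\text{ for all }j\big\}.
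\]
This is the model problem of Buchheim, Gr\"utering and Meyer \cite{partI,partII,partIII}. We omit their Tikhonov term, which is constant on binary controls. We write $f(u)$ for the objective value of a control $u$ and $f^*(\sigma)$ for the optimal value, which is attained \cite[Thm.~2.1]{partI}.

Most methods for such problems give up either the switching bound or global optimality. Sum-up rounding \cite{SBD12,HS13} reaches any accuracy $\eps>0$, but in general its number of switchings is unbounded as $\eps\to0$. Rounding schemes that limit or penalize switchings \cite{SZ21,BHKM21} are guided by the distance to a relaxed control rather than by $f$. Switching time optimization \cite{SOG17} and the trust-region and proximal methods of \cite{LM22,MW23} aim at stationary points.

The global approach of \cite{partI,partII} starts from the convex relaxation
\begin{equation}\tag{PC}\label{eq:PC}
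f^{\mathrm c}(\sigma):=\min\big\{f(u)\colon u\in\overline{\conv}\,D(\sigma)\big\},
\end{equation}
with the closure taken in $L^2$. It is solved by outer approximation in \cite{partII}; see \cite{Buc25} for extended formulations. The resulting dual bound need not be tight. For instance, if $U=\{0,1\}$, $\psi_1\ne0$, and $y_{\mathrm d}$ is the state of the constant control $1/2$, then $f^{\mathrm c}(\sigma)=0<f^*(\sigma')$ for all $\sigma$ and $\sigma'$. The branch-and-bound method of \cite{partIII} finds an $\eps$-optimal control in finite time, but we are not aware of a polynomial bound for it or for any other global method. Enumerating the switching times on a sufficiently fine grid takes $(\sigma/\eps)^{O(\sigma)}$ steps.

We show that the value $f^*(\sigma)$ can be reached in polynomial time once a vanishing fraction of additional switchings is allowed. Suppose that $n=1$ or that all $\psi_j$ belong to $L^2(\Omega)$. For every integer $1\le k\le\sigma$, our algorithm computes
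\[
u\in D\big(\sigma+2(n+1)k\big)\quad\text{with}\quad f(u)\le f^*(\sigma)+\eps
\]
in $\exp(O(\log^3(2\sigma/k)))\,(\sigma/\eps)^{O(1)}$ operations (Theorem~\ref{thm:main}). This is polynomial in $\sigma$ and $1/\eps$ for a suitable $k=o(\sigma)$. The guarantee refers to the problem in function space, and nothing is assumed about the structure or uniqueness of its minimizers. If no additional switchings are allowed, the algorithm still closes any fixed fraction of the gap between \eqref{eq:PC} and \eqref{eq:P} in polynomial time, for arbitrary $\psi_j\in H^{-1}(\Omega)$ (Theorem~\ref{thm:gap}).

The closest guarantees that we know of come from sparse optimization. Hard thresholding methods match the best $\sigma$-sparse vector with $O(\kappa^2\sigma)$ nonzero entries \cite{JTK14}, or with $O(\kappa\sigma)$ \cite{AS22}, where $\kappa$ is a condition number. We share with these methods the scheme of minimizing a majorant of $f$ over an enlarged feasible set. In \eqref{eq:P}, however, the Hessian is compact, the controls are binary, and we want a factor $1+o(1)$. We therefore use a majorant whose Hessian is within a factor $1+\delta$ of the true one, and treat it globally by dynamic programming. The dynamic program borrows the shifted dissection of Arora \cite{Aro98}, the trimming of states of Ibarra and Kim \cite{IK75}, and the low-rank treatment of interactions from multipole methods \cite{GR87}. Its error is compensated by a gain that a few additional switchings always provide. To establish this gain, we use matchings along a shifted dyadic tree, as known for the earth mover's distance \cite{IT03}, and Maurey's sampling argument \cite{Pis81}.

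The paper is organized as follows. Section~\ref{sec:pre} derives a variational representation of the objective. Section~\ref{sec:alg} presents the algorithm and deduces both theorems from two propositions, which are proved in Sections~\ref{sec:sub} and~\ref{sec:dec}. Appendix~\ref{sec:app} contains an elementary approximation lemma.

\section{Preliminaries}\label{sec:pre}

Functions on $(0,T)$ are extended by zero, and $V(t):=\int_{-\infty}^t v$ denotes the primitive of $v$. We write $\chi_I$ for the characteristic function of a set $I$ and $|I|$ for its measure. Moreover, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(-\infty,T)$, an index $I$ indicates $L^2(I)$, and $\|v\|_1:=\sum_j\|v_j\|_{L^1}$.

For $\lambda,\rho>0$ and a scalar function $v\in L^2(0,T)$, define
\[
\EE_{\lambda,\rho}(V,Z;I):=\int_I\rho\,(V-Z)^2+\lambda^{-2}(Z')^2\dd t,
\qquad
q_{\lambda,\rho}(v):=\min_{Z\in H^1(-\infty,T)}\EE_{\lambda,\rho}(V,Z),
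\]
where the argument $I$ is omitted if $I=(-\infty,T)$. Directly from the definition, and by taking $Z=0$ or $Z=V$, we obtain
\begin{equation}\label{eq:trivial}
\begin{gathered}
\min\{1,\rho\}\,q_{\lambda,1}\le q_{\lambda,\rho}\le\max\{1,\rho\}\,q_{\lambda,1},\\
q_{\lambda,\rho}(v)\le\min\big\{\rho\|V\|^2,\ \lambda^{-2}\|v\|^2\big\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rep}
If $y'+\lambda y=v$ and $y(0)=0$, then $q_{\lambda,1}(v)=\|y\|^2$. Moreover, with $\mu:=\lambda\sqrt\rho$,
\[
q_{\lambda,\rho}(v)=\lambda^{-2}\iint\Phi_\mu(t,t')\,v(t)\,v(t')\dd t\dd t',
\]
where $\Phi_\mu(t,t'):=\tfrac\mu2\big(e^{-\mu|t-t'|}-e^{-\mu(2T-t-t')}\big)\in[0,\tfrac\mu2]$ for $t,t'\le T$.
\end{lemma}

\begin{proof}
Let $-p'+\lambda p=y$ on $(-\infty,T)$ with $p(T)=0$. Then $p$ decays exponentially at $-\infty$ and $-p''+\lambda^2p=v$. Thus $Z:=V+p'$ satisfies $Z'=\lambda^2p$. It is the minimizer for $\rho=1$, since
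\[
\int(Z-V)\zeta+\lambda^{-2}Z'\zeta'\dd t=\int(p\zeta)'\dd t=0\qquad\forall\,\zeta\in H^1(-\infty,T).
\]
Its energy is $\|p'\|^2+\lambda^2\|p\|^2=\|\lambda p-p'\|^2=\|y\|^2$. Inserting $y(t)=\int_0^te^{-\lambda(t-t')}v(t')\dd t'$ gives the kernel for $\rho=1$. The general case follows from $q_{\lambda,\rho}=\rho\,q_{\mu,1}$.
\end{proof}

The parameter $\rho$ will be used to absorb errors, by means of the next observation.

\begin{lemma}\label{lem:rho}
Let $\varphi(\rho)$ be the minimum of $\EE_{\lambda,\rho}(V,\cdot)$ over a closed affine subspace of $H^1(-\infty,T)$. Then $\varphi$ is concave and nondecreasing. If $Z$ is the minimizer for some $\rho\ge1$, then
\[
\varphi(\rho)+\theta\,\|V-Z\|^2\le\varphi(\rho+2\theta)\qquad\text{for }0\le\theta\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is a minimum of nondecreasing affine functions. For every admissible $Z+\zeta$, the optimality of $Z$ gives
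\[
\EE_{\lambda,\rho+2\theta}(V,Z+\zeta)=\varphi(\rho)+\EE_{\lambda,\rho}(0,\zeta)+2\theta\|V-Z-\zeta\|^2 .
\]
Now use $\EE_{\lambda,\rho}(0,\zeta)\ge2\theta\|\zeta\|^2$ and $\|\zeta\|^2+\|V-Z-\zeta\|^2\ge\frac12\|V-Z\|^2$.
\end{proof}

Let $0<\lambda_1\le\lambda_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta$, with $L^2$-orthonormal eigenfunctions $\phi_m$. Set $\xi_m:=(\langle\psi_j,\phi_m\rangle)_{j=1}^n\in\R^n$. Since $\psi_j\in H^{-1}(\Omega)$, the sum $\beta:=\sum_m|\xi_m|^2/\lambda_m$ is finite. Let $S$ be the affine control-to-state map. Expanding the state in eigenfunctions and applying Lemma~\ref{lem:rep}, we find
\begin{equation}\label{eq:f}
f(u)=f(0)+(g,u)+\tfrac12\sum_{m=1}^\infty q_{\lambda_m,1}(\xi_m^\top u),
\end{equation}
where $g:=f'(0)$. The series equals $\|Su-S0\|_{L^2(Q)}^2$ and is at most $\beta\|u\|_1^2$. Hence $|(g,u)|\le\sqrt\beta\,\|S0-y_{\mathrm d}\|_{L^2(Q)}\|u\|_1$.

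We use an equidistant grid with $N=2^L\ge2$ cells of length $h:=T/N$, and set $h_\ell:=2^\ell h$. A \emph{grid function} is constant on each cell, and $D_h(\sigma)$ is the set of grid functions in $D(\sigma)$. With $\MM:=\{m\colon\lambda_mh\le1\}$, define
\[
q_\rho(v):=\sum_{m\in\MM}q_{\lambda_m,\rho}(\xi_m^\top v),\qquad
f_h(u):=f(0)+(g,u)+\tfrac12q_1(u).
\]
Given a binary grid function $w$ and $\delta\in(0,1]$, our majorant of $f_h$ is
\begin{equation}\label{eq:F}
\begin{aligned}
F_w(u):={}&f_h(w)+(f_h'(w),u-w)+\tfrac12q_{1+\delta}(u-w)\\
={}&f_h(u)+\tfrac12(q_{1+\delta}-q_1)(u-w).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:disc}
Let $\Gamma:=\sqrt\beta\,\|S0-y_{\mathrm d}\|_{L^2(Q)}+3nT\beta$. On binary controls, $f$, $f_h$ and $F_w$ are $\Gamma$-Lipschitz with respect to $\|\cdot\|_1$, and $0\le f-f_h\le\Gamma h$. For each $u\in D(\sigma)$ there is $u_h\in D_h(\sigma)$ with $\|u-u_h\|_1\le n\sigma h$.
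\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rep}, the bilinear forms associated with $q_\rho$, $\rho\le2$, and with the series in \eqref{eq:f} are bounded by $\beta\|v\|_1\|\tilde v\|_1$. This gives the Lipschitz bounds. By \eqref{eq:trivial}, $f-f_h\le nT\sum_{m\notin\MM}|\xi_m|^2/\lambda_m^2\le nT\beta h$. Finally, let $u_h$ take on each cell the right limit of $u$ at the left endpoint of the cell.
\end{proof}

We count operations on real numbers, including comparisons, rounding, square roots and exponentials. The PDE enters only through $\lambda_m$ and $\xi_m$ for $m\in\MM$ and through the integrals of $g$ over the cells; these numbers are regarded as given. Comparing $\Omega$ with a cube containing it shows $|\MM|=O(N^{d/2})$. Throughout, $c$ denotes constants depending only on $n$ and $d$. Constants $C$ may also depend on $\Omega$, $T$, the $\psi_j$, and bounds for the norms of $y_0$ and $y_{\mathrm d}$, but on nothing else.

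\section{Approximation algorithm}\label{sec:alg}

The algorithm has three parameters: the grid size $N=2^L$, a switching bound $\sigma'\ge\sigma$, and the number $\delta\in(0,1]$ in \eqref{eq:F}.

\begin{algorithm}[H]
\caption{Global majorization method for \eqref{eq:P}}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Let $w^0$ be a constant control with value in $U$.
\FOR{$i=0,\dots,L-1$}
\STATE\label{it:sub} Compute $w^{i+1}\in D_h(\sigma')$ with $f_h(w^{i+1})\le\min\{F_{w^i}(u)\colon u\in D_h(\sigma')\}$.
\ENDFOR
\RETURN $w^L$.
\end{algorithmic}
\end{algorithm}

For $\delta=0$, Step~\ref{it:sub} would amount to solving the discretized problem. The first ingredient of our analysis is that a small positive $\delta$ makes this step tractable.

\begin{proposition}\label{prop:sub}
Step~\ref{it:sub} of Algorithm~\ref{alg:outer} can be carried out deterministically in at most $(1+|\MM|)\,N^c\exp(c\log^3(2L/\delta))$ operations.
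\end{proposition}

The second ingredient states that the difference of two switching patterns can be split into a moderate number of small pieces whose total energy is below that of the difference. It requires the following

\begin{assumption}\label{assu}
We have $n=1$, or $\psi_1,\dots,\psi_n\in L^2(\Omega)$.
\end{assumption}

\begin{proposition}\label{prop:dec}
Under Assumption~\ref{assu}, there is $C_0\ge1$, depending only on $\Omega$, $T$ and the $\psi_j$, such that the following holds for $N\ge C_0$. Let $v$ be a grid function with values in $\{-1,0,1\}^n$ and at most $\sigma_v\ge1$ jump points in $(0,T)$. Then, up to finitely many points, $(0,T)$ can be partitioned into at most $C_0\sigma_vL^2$ sets $E_i$ with
\begin{equation}\label{eq:dec}
\sum_iq_2(\chi_{E_i}v)\le q_{1/2}(v),
\end{equation}
where each $E_i$ consists of at most $n+1$ intervals, on each of which $v$ is constant. For $n=1$, the constant $C_0$ is absolute.
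\end{proposition}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assu} hold, let $k\in\{1,\dots,\sigma\}$, and let $\eps\in(0,1]$. With suitable parameters, Algorithm~\ref{alg:outer} returns a control $u\in D(\sigma+2(n+1)k)$ with
\[
f(u)\le f^*(\sigma)+\eps
\]
after at most $C\exp\big(c\log^3(2\sigma/k)\big)\,(\sigma/\eps)^c$ operations.
\end{theorem}

\begin{proof}
Let $N$ be the smallest power of two with $N\ge\max\{2,C_0\}$ such that $\eps_h:=\Gamma n\sigma h$ satisfies $(4n+9)\eps_h\le\eps$. Set
\[
\sigma':=\sigma+2(n+1)k,\qquad K:=\lceil C_0n(\sigma+\sigma')L^2\rceil,\qquad \tau:=k/K\le\tfrac12,\qquad\delta:=\tau/2 .
\]
Then $N\le C\sigma/\eps$ and $2L/\delta\le CL^3\sigma/k$. Since $\exp(c\log^3L)\le C\,2^L=CN$, the operation count follows from Proposition~\ref{prop:sub}.

By Lemma~\ref{lem:disc}, there is $u^*\in D_h(\sigma)$ with $f(u^*)\le f^*(\sigma)+\eps_h$. We claim that for every $w\in D_h(\sigma')$ there exists $\tilde u\in D(\sigma')$ with
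\begin{equation}\label{eq:convex}
F_w(\tilde u)\le(1-\tau)f_h(u^*)+\tau f_h(w).
\end{equation}
To see this, apply Proposition~\ref{prop:dec} to $v:=u^*-w$, which has at most $n(\sigma+\sigma')$ jump points. After adding empty sets, we have exactly $K$ sets $E_i$. Put $z_i:=\chi_{E_i}v$, choose $\mathcal S\subseteq\{1,\dots,K\}$ uniformly at random among the subsets with $k$ elements, and let
\[
\tilde u:=u^*-\sum_{i\in\mathcal S}z_i .
\]
At almost every time, $\tilde u$ agrees with $u^*$ or with $w$. Each component of each $z_i$ has variation at most $2(n+1)$. Hence $\tilde u\in D(\sigma')$.

The indicators of the events $i\in\mathcal S$ have mean $\tau$, variance $\tau(1-\tau)$, and pairwise covariance $-\tau(1-\tau)/(K-1)$. With $\Sigma:=\sum_iq_{1+\delta}(z_i)$, we thus obtain $\mathbb E(\tilde u-w)=(1-\tau)v$ and
\[
\mathbb E\,q_{1+\delta}(\tilde u-w)=(1-\tau)^2q_{1+\delta}(v)+\tau(1-\tau)\Big[\Sigma-\frac{q_{1+\delta}(v)-\Sigma}{K-1}\Big].
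\]
By \eqref{eq:dec}, $\Sigma\le q_{1/2}(v)\le q_{1+\delta}(v)$, so the bracket is at most $q_{1/2}(v)$. The map $\rho\mapsto q_\rho(v)$ is concave and nondecreasing, and $(1-\tau)(1+\delta)+\tau/2\le1$. Therefore
\[
\mathbb E\,q_{1+\delta}(\tilde u-w)\le(1-\tau)\big[(1-\tau)q_{1+\delta}(v)+\tau q_{1/2}(v)\big]\le(1-\tau)\,q_1(v).
\]
It follows that
\[
\mathbb E\,F_w(\tilde u)\le f_h(w)+(1-\tau)\big[(f_h'(w),v)+\tfrac12q_1(v)\big]=(1-\tau)f_h(u^*)+\tau f_h(w),
\]
so that some choice of $\mathcal S$ satisfies \eqref{eq:convex}.

Now take $w=w^i$ and move $\tilde u$ to the grid by Lemma~\ref{lem:disc}. As $\sigma'\le(2n+3)\sigma$, this increases $F_w$ by at most $(2n+3)\eps_h$. For $e_i:=f_h(w^i)-f_h(u^*)$, Step~\ref{it:sub} and \eqref{eq:convex} hence yield
\[
e_{i+1}\le\tau e_i+(2n+3)\eps_h .
\]
Since $|e_0|\le\Gamma nT\le N\eps_h$ and $\tau^L\le1/N$, we get $e_L\le(4n+7)\eps_h$. Consequently,
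\[
f(w^L)\le f_h(w^L)+\eps_h\le f(u^*)+(4n+8)\eps_h\le f^*(\sigma)+\eps .\qedhere
\]
\end{proof}

The decomposition and the random choice appear only in the analysis; the algorithm is deterministic. Choosing $k=\lceil\sigma\exp(-(\log\sigma)^{1/3})\rceil$ and $k=1$, respectively, gives

\begin{corollary}\label{cor}
Under Assumption~\ref{assu}, a control $u$ with $f(u)\le f^*(\sigma)+\eps$ can be computed
\begin{itemize}
\item[(i)] in $D(\sigma+o(\sigma))$, with at most $C(\sigma/\eps)^c$ operations;
\item[(ii)] in $D(\sigma+2n+2)$, with at most $C\exp(c\log^3(2\sigma))\,\eps^{-c}$ operations.
\end{itemize}
\end{corollary}

Note that $f(u)-\eps$ is a dual bound for \eqref{eq:P} that is valid in function space. In contrast to $f^{\mathrm c}(\sigma)$, it is always at least $f^*(\sigma')-\eps$.

We next consider the case in which the switching bound must be met exactly. Assumption~\ref{assu} is not needed here.

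\begin{theorem}\label{thm:gap}
Let $\psi_1,\dots,\psi_n\in H^{-1}(\Omega)$ and $\theta,\eps\in(0,1]$. With suitable parameters, Algorithm~\ref{alg:outer} returns a control $u\in D(\sigma)$ with
\[
f(u)-f^*(\sigma)\le\theta\,\big(f^*(\sigma)-f^{\mathrm c}(\sigma)\big)+\eps
\]
after at most $C\exp\big(c\log^3(2/\theta)\big)\,(\sigma/\eps)^c$ operations.
\end{theorem}

\begin{proof}
Take $\sigma':=\sigma$ and $\delta:=\theta/8$. Choose $N$, $\eps_h$ and $u^*$ as in the previous proof, without the condition $N\ge C_0$. The operation count follows as before.

Let $\bar u$ solve \eqref{eq:PC}. Its first-order optimality condition and \eqref{eq:f} imply $\frac12q_1(u-\bar u)\le f(u)-f^{\mathrm c}(\sigma)$ for all $u\in D(\sigma)$. By \eqref{eq:trivial} and \eqref{eq:F}, we obtain for $w\in D_h(\sigma)$ that
\begin{align*}
F_w(u^*)&\le f(u^*)+\delta\big(q_1(u^*-\bar u)+q_1(w-\bar u)\big)\\
&\le f(u^*)+\tfrac\theta4\big(f(u^*)+f(w)-2f^{\mathrm c}(\sigma)\big).
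\end{align*}
Thus $e_i:=f(w^i)-f^*(\sigma)\ge0$ satisfies
\[
e_{i+1}\le\tfrac12e_i+\tfrac\theta2\big(f^*(\sigma)-f^{\mathrm c}(\sigma)\big)+3\eps_h .
\]
Together with $e_0\le N\eps_h$, this gives $e_L\le\theta(f^*(\sigma)-f^{\mathrm c}(\sigma))+7\eps_h$.
\end{proof}

\begin{remark}
The control in Theorem~\ref{thm:gap} certifies the dual bound $(f(u)-\eps+\theta f^{\mathrm c}(\sigma))/(1+\theta)$. Up to $\eps$, this bound leaves at most the fraction $\theta$ of the gap of \eqref{eq:PC}. The Tikhonov term $\frac\alpha2\|u-\frac12\|^2_{L^2(0,T)}$ of \cite{partII} can only enlarge that gap, since it is maximal on binary controls. Hence the theorem also holds for the relaxations with $\alpha>0$.
\end{remark}

\begin{remark}
We have not optimized the exponent $c$, and we do not claim that the method is practical in its present form. We also leave open whether Theorem~\ref{thm:main} holds for several switches with general form functions in $H^{-1}(\Omega)$.
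\end{remark}

\section{Solution of the subproblems}\label{sec:sub}

This section proves Proposition~\ref{prop:sub}. Fix $w=w^i$ and put $g_w:=f_h'(w)$. Up to the same additive constant, $f_h(u)$ and $F_w(u)$ equal $(g_w,u)+\frac12q_\rho(u-w)$ with $\rho=1$ and $\rho=1+\delta$, respectively. Half of the slack in $\rho$ will be spent on decoupling the fast modes in time. The other half pays for merging patterns that the slow modes can hardly distinguish.

For a \emph{shift} $s\in\{0,h,\dots,T-h\}$ and a level $\ell\in\{0,\dots,L\}$, let $X_\ell:=(h_\ell\Z-s)\cap[0,T]$, and let $\PP_\ell$ be the partition of $(0,T)$ into open intervals defined by $X_\ell$. Thus $\PP_0$ is the grid, each interval of $\PP_\ell$ is composed of one or two intervals of $\PP_{\ell-1}$, and $\PP_L$ has at most two elements. We write $\avg$ for the average over all shifts.

Let $R\ge2$ be a parameter, to be fixed shortly. A mode $m\in\MM$ is \emph{fast} on level $\ell$ if $\lambda_mh_\ell\ge R$, and \emph{slow} otherwise. Let $Y_m:=X_\ell$ for the smallest level $\ell\le L$ on which $m$ is fast, and $Y_m:=\emptyset$ if there is none. With $V_m:=\xi_m^\top V$, define
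\begin{equation}\label{eq:pinned}
q^s_\rho(v):=\sum_{m\in\MM}\min\big\{\EE_{\lambda_m,\rho}(V_m,Z)\colon Z=V_m\text{ on }Y_m\big\}\ \ge\ q_\rho(v).
\end{equation}

\begin{lemma}\label{lem:cut}
There is an absolute constant $C_1\ge1$ such that, for $R\ge2C_1$, $\rho\in[1,2]$ and every grid function $v$, we have $\avg\,q_\rho^s(v)\le q_{\rho+C_1/R}(v)$.
\end{lemma}

\begin{proof}
Consider one mode and write $\lambda=\lambda_m$. Let $Z$ be the unconstrained minimizer and $r:=V_m-Z$. The points of $Y_m$ are at least $2/\lambda$ apart. Adding
\[
\zeta(t):=\sum_{x\in Y_m}r(x)\max\{0,1-\lambda|t-x|\}
\]
to $Z$ therefore gives a function admissible in \eqref{eq:pinned}. The energy increases by $\EE_{\lambda,\rho}(0,\zeta)\le4\lambda^{-1}\sum_{x\in Y_m}r(x)^2$. Each grid point lies in $Y_m$ for at most a fraction $\lambda h/R$ of the shifts. So the average increase is at most $4R^{-1}h\sum_xr(x)^2$, where $x$ runs over the grid points in $[0,T]$.

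On a cell $I$, the function $V_m$ is affine, so that $r''=\rho\lambda^2r$ with $\rho\lambda^2h^2\le2$. By scaling and compactness, $h\max_{\bar I}r^2$ is at most an absolute multiple of $\|r\|_I^2$. The average increase is thus at most $\frac{C_1}{2R}\|r\|^2$ for an absolute constant $C_1$, and Lemma~\ref{lem:rho} concludes the proof.
\end{proof}

From now on, let
\[
R:=\frac{2C_1}{\delta},\qquad\eta:=\frac{\delta}{96\,LR^4},\qquad\rho_\ell:=1+\frac{(L-\ell)\,\delta}{2L},
\]
and set $\Xi_\ell(u):=(g_w,u)+\tfrac12q^s_{\rho_\ell}(u-w)$. By Lemma~\ref{lem:hp} and scaling, every interval $I$ carries an explicit space $\XX\subset L^2(I)$ of dimension $D_\XX=O(\log^2(2L/\delta))$ whose orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:hp}
\|H-\Pi H\|_I\le\eta\|H\|_I\qquad\text{whenever }H''=\mu^2H\text{ and }0\le\mu|I|\le2R .
\end{equation}

Let $I=(a,b)\in\PP_\ell$. A \emph{pattern} on $I$ is a grid function $u\colon I\to U$. For a pattern $u$, let $W(t):=\int_a^t(u-w)$, let $A$ be the $L^2(I)$-projection of $W$ onto the affine functions, and put
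\[
B:=\Big(\sum_{m\text{ slow on level }\ell}\xi_m\xi_m^\top\Big)^{1/2},\qquad\omega:=\|B(W-A)\|_I .
\]
The \emph{signature} of $u$ consists of
\begin{itemize}
\item[(S1)] the values of $u$ on the first and last cell of $I$, and the numbers $|u_j|_{BV(I)}$;
\item[(S2)] the quantities $W(b)$, $\int_IW$, $\int_I(t-a)W$ and $\int_IWW^\top$;
\item[(S3)] if $\omega>0$, the $nD_\XX$ coordinates of $\Pi B(W-A)/\omega$ in a fixed orthonormal basis of $\XX^n$, rounded down to multiples of $\eta/\sqrt{nD_\XX}$.
\end{itemize}
Note that (S2) determines $A$ and $\omega$. Each entry in (S2) is an integer multiple of $h^i/6$ of modulus at most $T^i$, for some $i\in\{1,2,3\}$. The coordinates in (S3) lie in $[-1,1]$ before rounding. The number of signatures on $I$ is therefore at most
\begin{equation}\label{eq:count}
N^c\big(4\sqrt{nD_\XX}/\eta\big)^{nD_\XX}\le N^c\exp\big(c\log^3(2L/\delta)\big).
\end{equation}

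The \emph{cost} of the pattern is $(g_w,u)_I+\frac12\sum_{m\in\MM}c_m(u)$. Here $c_m(u)$ is the minimum of $\EE_{\lambda_m,\rho_\ell}(\xi_m^\top W,Z;I)$ subject to
\begin{itemize}
\item $Z=\xi_m^\top A$ at $a$ and $b$, if $m$ is slow on level $\ell$;
\item $Z=\xi_m^\top W$ on $Y_m\cap[a,b]$, if $m$ is fast on level $\ell$. In this case, if $a=0$, the energy is taken over $(-\infty,b)$, with $W=0$ on $(-\infty,0)$.
\end{itemize}

\begin{lemma}\label{lem:exchange}
Let $1\le\ell\le L$ and let $u,\tilde u$ be grid functions with values in $U$. Assume that, on every $I\in\PP_\ell$, both have the same signature and the cost of $\tilde u$ is at most that of $u$. Then $|\tilde u_j|_{BV(0,T)}=|u_j|_{BV(0,T)}$ for all $j$, and
\[
\Xi_\ell(\tilde u)\le\Xi_{\ell-1}(u).
\]
\end{lemma}

\begin{proof}
The first assertion follows from (S1). Write $\rho=\rho_\ell$, and let $V$ and $\tilde V$ be the primitives of $u-w$ and $\tilde u-w$. By (S2), they agree at the endpoints of all intervals of $\PP_\ell$, and they have the same affine projection on each of these intervals. By (S2) and (S3), the difference $E:=\tilde V-V$ satisfies
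\begin{equation}\label{eq:E}
\|BE\|_I\le2\omega,\qquad\|\Pi BE\|_I\le\eta\,\omega
\end{equation}
on each $I\in\PP_\ell$, with the value $\omega$ belonging to $I$.

If $m$ is fast on level $\ell$, then $X_\ell\subseteq Y_m$, so the $m$-th minimization in \eqref{eq:pinned} decouples over $\PP_\ell$. The energy is unchanged when the same constant is added to both arguments. Hence the $m$-th term of \eqref{eq:pinned} is the sum of the $c_m$ over all intervals, both for $u$ and for $\tilde u$.

Now let $m$ be slow, so that $Y_m\subseteq X_\ell$. Let $Z_m$ be the minimizer in \eqref{eq:pinned} for $u-w$, and put $r_m:=V_m-Z_m$. For $I=(a,b)\in\PP_\ell$, let $\Psi(P,Y)$ denote the minimum of $\EE_{\lambda_m,\rho}(P,Z;I)$ subject to $Z=Y$ at $a$ and $b$. The energy of $Z_m$ on $I$ equals $\Psi(V_m,Z_m)$. For $\tilde u-w$, an admissible function is obtained by keeping $Z_m$ on $(-\infty,0]$ and at all endpoints, and minimizing again within each interval. So the $m$-th term of \eqref{eq:pinned} grows by at most the sum over $I$ of $\Psi(\tilde V_m,Z_m)-\Psi(V_m,Z_m)$.

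Let $A_m$ be the common affine projection of $V_m$ and $\tilde V_m$ on $I$. Let $H_m$ solve $H_m''=\rho\lambda_m^2H_m$ on $I$ with $H_m=Z_m-A_m$ at $a$ and $b$. If $Y=A_m$ at $a$ and $b$, integration by parts gives
\[
\EE_{\lambda_m,\rho}(P,Y+H_m;I)=\EE_{\lambda_m,\rho}(P,Y;I)-2\rho(P,H_m)_I+\tfrac{2}{\lambda_m^{2}}\big[A_mH_m'\big]_a^b+\EE_{\lambda_m,\rho}(0,H_m;I).
\]
The last two terms depend neither on $P$ nor on $Y$. Minimizing over $Y$ for $P=\tilde V_m$ and for $P=V_m$, we find
\begin{equation}\label{eq:identity}
\Psi(\tilde V_m,Z_m)-\Psi(V_m,Z_m)=c_m(\tilde u)-c_m(u)-2\rho\,(\xi_m^\top E,H_m)_I .
\end{equation}

To bound the last term, let $\bar Z$ be the affine interpolant of $Z_m$ at $a$ and $b$. From $Z_m''=-\rho\lambda_m^2r_m$ and $\lambda_m|I|\le R$, we get
\[
\|Z_m-\bar Z\|_I\le\tfrac14|I|^2\|Z_m''\|_I\le\tfrac12R^2\|r_m\|_I,
\]
and hence $\|V_m-\bar Z\|_I\le R^2\|r_m\|_I$. The same bound holds for the two orthogonal components $V_m-A_m$ and $A_m-\bar Z$. An affine function on $I$ is bounded pointwise by $2|I|^{-1/2}$ times its $L^2(I)$-norm. Since $H_m=\bar Z-A_m$ at $a$ and $b$, the maximum principle yields $\|H_m\|_I\le2R^2\|r_m\|_I$. Moreover,
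\[
\omega^2=\sum_{m\text{ slow}}\|V_m-A_m\|_I^2\le R^4\sum_{m\text{ slow}}\|r_m\|_I^2 .
\]
By \eqref{eq:hp}, we have $|(\xi_m^\top E,H_m)_I|\le(\|\Pi\xi_m^\top E\|_I+\eta\|\xi_m^\top E\|_I)\|H_m\|_I$. The Cauchy--Schwarz inequality and \eqref{eq:E} now give
\[
\sum_{m\text{ slow}}2\rho\,|(\xi_m^\top E,H_m)_I|\le4\cdot3\eta\omega\Big(\sum_{m\text{ slow}}\|H_m\|_I^2\Big)^{1/2}\le24\,\eta R^4\sum_{m\text{ slow}}\|r_m\|_I^2 .
\]
We sum \eqref{eq:identity} over all slow modes and all intervals, and add the fast modes and the linear terms. As the costs do not increase and $24\eta R^4=\delta/(4L)$, we arrive at
\[
\Xi_\ell(\tilde u)\le\Xi_\ell(u)+\frac12\cdot\frac{\delta}{4L}\sum_{m\text{ slow}}\|r_m\|^2\le\Xi_{\ell-1}(u).
\]
The last step is Lemma~\ref{lem:rho} with $\theta=\delta/(4L)$.
\end{proof}

\begin{algorithm}[H]
\caption{Dynamic program for Step~\ref{it:sub} of Algorithm~\ref{alg:outer}}\label{alg:dp}
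\begin{algorithmic}[1]
\FOR{each shift $s$}
\STATE For each $I\in\PP_0$, store all patterns on $I$.
\FOR{$\ell=1,\dots,L$ and each $I\in\PP_\ell$}
\STATE Form all patterns on $I$ that are composed of stored patterns of level $\ell-1$. For each signature that occurs, store one of minimal cost.
\ENDFOR
\STATE Collect all controls in $D_h(\sigma')$ composed of stored patterns of level $L$.
\ENDFOR
\RETURN a collected control with minimal value of $f_h$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $u^0$ minimize $F_w$ over $D_h(\sigma')$. By Lemma~\ref{lem:cut}, some shift satisfies $q^s_{\rho_0}(u^0-w)\le q_{1+\delta}(u^0-w)$. For this shift and $\ell=1,\dots,L$, obtain $u^\ell$ from $u^{\ell-1}$ by replacing its restriction to each $I\in\PP_\ell$ with the stored pattern of the same signature. Since $u^{\ell-1}$ is composed of stored patterns of level $\ell-1$, this pattern exists and is not more expensive. By Lemma~\ref{lem:exchange}, $u^L$ is collected, and
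\[
(g_w,u^L)+\tfrac12q_1(u^L-w)\le\Xi_L(u^L)\le\Xi_0(u^0)\le(g_w,u^0)+\tfrac12q_{1+\delta}(u^0-w).
\]
This means $f_h(u^L)\le F_w(u^0)$, so Algorithm~\ref{alg:dp} is correct.

There are $N$ shifts and $O(N)$ intervals per shift. The number of candidates in each step is at most the square of \eqref{eq:count}. On each cell, the minimizer defining $c_m$ differs from $\xi_m^\top W$ by a combination of two exponentials, and on $(-\infty,0)$ it is a multiple of one. Hence $c_m$ is found from a linear system of size $O(N)$. Signatures only involve integrals of piecewise polynomials. The cell integrals of $g_w$ and the values $f_h-f(0)$ are explicit by Lemma~\ref{lem:rep}. This gives the stated operation count.
\end{proof}

\section{Decomposition of switching patterns}\label{sec:dec}

It remains to prove Proposition~\ref{prop:dec}. If $n=1$, set $G:=1$. Otherwise, let $G$ be the square root of the Gram matrix of $\psi_1,\dots,\psi_n$ in $L^2(\Omega)$. The function $Gv$ takes values in the finite set $G\{-1,0,1\}^n$. Choose $\gamma\ge1$ such that the convex hull of any subset of this set either contains $0$ or has distance at least $1/\gamma$ from $0$. For $n=1$, we take $\gamma=1$.

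We construct a partition for each shift $s$ and each integer $\nu\ge1$. Let $\JJ$ consist of $0$, $T$, and the jump points of $v$. Starting from the root $(-s,2T-s)$, we recursively bisect each open interval that contains a point of $\JJ$. The intervals obtained are the \emph{nodes}, and a node of length $h_\ell$ has \emph{level} $\ell\in\{0,\dots,L+1\}$. There are at most $1+2(\sigma_v+2)(L+1)\le13\sigma_vL$ nodes. The function $v$ is constant on every leaf, and every leaf is contained in $(0,T)$ or disjoint from it.

We process the nodes from the leaves to the root. Each node $I$ passes a list of subintervals of $I$ to its parent, according to the following rules.
\begin{itemize}
\item[(R1)] A leaf outside $(0,T)$ passes an empty list. A leaf in $(0,T)$ with $Gv=0$ becomes a set $E_i$ and passes an empty list. Any other leaf passes its subdivision into $\nu$ equal parts.
\item[(R2)] An inner node containing $T$ turns each interval received from its children into a set $E_i$ and passes an empty list.
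\item[(R3)] Any other inner node merges the lists of its children. As long as $0$ lies in the convex hull of the values of $Gv$ on the listed intervals, Carath\'eodory's theorem provides at most $n+1$ of these intervals and positive weights for which the values sum to zero. We remove from these intervals initial segments of maximal lengths proportional to the weights, and their union becomes a set $E_i$. When no such step is possible anymore, we cut the remaining intervals at no more than $\nu-1$ points, so that each part has at most $1/\nu$ of their total length. This list is passed on.
\end{itemize}
The root contains $T$, so the sets $E_i$ partition $(0,T)$ up to finitely many points. Each node creates at most $\nu$ new intervals, and each set $E_i$ uses up at least one. Hence there are at most $13\nu\sigma_vL$ sets, all of the required form. It suffices to show that \eqref{eq:dec} holds on average over $s$ for some $\nu\le CL$, with an absolute constant if $n=1$.

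We call the intervals from which the $E_i$ were formed their \emph{constituents}. A constituent $J$ is \emph{open} at a node $I$ if $J\subseteq I$ and its set is formed at a proper ancestor of $I$. These constituents subdivide the list passed on by $I$, and they exist only if $I\subset(-\infty,T)$. All sets formed at or below such a node satisfy $\int_{E_i}Gv=0$. The integral of $Gv$ over its list is therefore $\int_IGv$, and the total length of the list is at most $\gamma|\int_IGv|$. Consequently,
\begin{equation}\label{eq:open}
\sum_{J\text{ open at }I}|J|^2\le\frac{\gamma^2}\nu\Big|\int_IGv\dd t\Big|^2 .
\end{equation}
For $0\le\ell\le L$, let $\Theta_\ell:=h_\ell\sum_I|\int_IGv|^2$, where the sum runs over the nodes $I\subset(-\infty,T)$ of level $\ell$.

Let $W_i$ be the primitive of $z_i:=\chi_{E_i}v$. If $E_i$ is formed at a leaf, then $GW_i=0$. If it is formed at an inner node $I$, then $GW_i$ vanishes on $(-\infty,T)\setminus I$, and each constituent of $E_i$ is open at a child of $I$. Moreover, $|GW_i|^2\le(n+1)\max|Gv|^2\sum_{J}|J|^2$, summed over these constituents. So \eqref{eq:open} gives
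\begin{equation}\label{eq:level}
\sum_{E_i\text{ formed on level }\ell+1}\|GW_i\|^2\le\frac{C_2}\nu\,\Theta_\ell,
\end{equation}
where $C_2$ depends only on $G$, and $C_2=4$ for $n=1$.

A given point $t\in h\Z$ is the left endpoint of a node of level $\ell\le L$ for at most a fraction $h/h_\ell$ of the shifts. In that case $\dist(t,\JJ)\le2h_\ell$, since the parent node meets $\JJ$. Thus
\begin{equation}\label{eq:avg}
\avg\,\Theta_\ell\le\bar\Theta_\ell:=h\sum_{\substack{t\in h\Z,\ t\le T-h_\ell\\ \dist(t,\JJ)\le2h_\ell}}|GV(t+h_\ell)-GV(t)|^2 .
\end{equation}
We will also use that a continuous function $P$ which is affine between consecutive points of $h\Z$ satisfies
\begin{equation}\label{eq:lump}
h\sum_{t\in h\Z,\ t\le t_1}|P(t)|^2\le6\,\|P\|^2_{(-\infty,t_1)}\qquad\text{for }t_1\in h\Z .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dec} for $n\ge2$]
Parseval's identity gives $\sum_m(\xi_m^\top x)^2=|Gx|^2$ for $x\in\R^n$. So $q_2(z_i)\le2\|GW_i\|^2$ by \eqref{eq:trivial}, and $\bar\Theta_\ell\le24\|GV\|^2$ by \eqref{eq:lump}. With \eqref{eq:level} and \eqref{eq:avg}, we obtain
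\[
\avg\sum_iq_2(z_i)\le\frac{48\,C_2(L+1)}\nu\,\|GV\|^2 .
\]
The $\psi_j$ span a finite-dimensional space, so there is $m_0$ with $\sum_{m\le m_0}(\xi_m^\top x)^2\ge\frac12|Gx|^2$ for all $x$. Assume $N\ge T\lambda_{m_0}$. In Lemma~\ref{lem:rep}, the primitive of the right-hand side is $y+\lambda\int_0^ty$, whose norm is at most $(1+\lambda T)\|y\|$. Hence
\[
q_{1/2}(v)\ge\tfrac12q_1(v)\ge\tfrac14(1+\lambda_{m_0}T)^{-2}\|GV\|^2 .
\]
The choice $\nu:=\lceil192\,C_2(1+\lambda_{m_0}T)^2(L+1)\rceil$ completes the proof.
\end{proof}

For $\psi_1\in H^{-1}(\Omega)$, the objective is no longer comparable to $\|V\|^2$, and we argue mode by mode. On leaves much longer than $1/\lambda$, both sides of \eqref{eq:dec} have the same leading term, so that no constant factor may be lost there.

\begin{proof}[Proof of Proposition~\ref{prop:dec} for $n=1$]
We show that, for some $\nu=O(L)$ and all $\lambda\in(0,1/h]$,
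\begin{equation}\label{eq:goal}
\avg\sum_iq_{\lambda,2}(z_i)\le q_{\lambda,1/2}(v).
\end{equation}
Multiplying by $\xi_m^2$ for $\lambda=\lambda_m$ and summing over $\MM$ then gives the claim.

Assume $\nu\ge27$. Let $\ell^*$ be the smallest integer with $\lambda h_{\ell^*}\ge27$, so that $\ell^*\ge1$ and $\lambda h_{\ell^*}<54$, and put $\ell':=\min\{\ell^*,L\}$. Call a leaf \emph{long} if $v\ne0$ on it and its level exceeds $\ell^*$. Let $p$ be the number of long leaves and $\Lambda$ their union. Set
\[
v^\Lambda:=\chi_\Lambda v,\qquad v^\circ:=v-v^\Lambda,\qquad\Delta_s:=q_{\lambda,1/2}(v^\circ)+p\lambda^{-3}.
\]
All these objects depend on the shift $s$.

We first bound the energy of the pieces from above, using Lemma~\ref{lem:rep} with $\mu=\sqrt2\lambda$. By \eqref{eq:trivial} and \eqref{eq:level}, the sets formed on levels up to $\ell^*$ contribute at most $8\nu^{-1}\sum\Theta_\ell$, summed over $\ell\le\min\{\ell^*-1,L\}$. Any other set with $z_i\neq0$ has one constituent, or two on which $v$ has opposite signs. As $\Phi_\mu\ge0$, its energy is at most the sum of $q_{\lambda,2}(\chi_J)$ over its constituents $J$. Such a constituent is open at a node of level $\ell^*$ or lies in a long leaf; both cases require $\ell^*\le L$.

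In the first case, $q_{\lambda,2}(\chi_J)\le|J|^2/\lambda\le h_{\ell^*}|J|^2$. By \eqref{eq:open}, these terms sum to at most $\Theta_{\ell^*}/\nu$. In the second case, we use
\[
q_{\lambda,2}(\chi_J)\le\lambda^{-2}\big(|J|-\mu^{-1}(1-e^{-\mu|J|})\big).
\]
The constituents in a long leaf $I$ partition $I$ and have length at most $|I|/\nu$. Since $(1-e^{-x})/x$ is decreasing and $1-e^{-x}\ge\frac12\min\{x,1\}$,
\[
\sum_{J\subseteq I}\frac{1-e^{-\mu|J|}}\mu\ge\frac{\nu\,(1-e^{-\mu|I|/\nu})}\mu\ge\frac{\min\{\mu|I|,\nu\}}{2\mu}\ge\frac{27}{2\sqrt2\,\lambda}\ge\frac9\lambda .
\]
Altogether,
\begin{equation}\label{eq:upper}
\sum_iq_{\lambda,2}(z_i)\le\lambda^{-2}|\Lambda|-9p\lambda^{-3}+\frac8\nu\sum_{\ell\le\ell'}\Theta_\ell .
\end{equation}

We next bound the energy of $v$ from below, now with $\mu=\lambda/\sqrt2$. Let $\mathcal K$ be the integral operator with kernel $\Phi_\mu$. The probability density $\frac\mu2e^{-\mu|t|}$ has first absolute moment $1/\mu$, and the second term of $\Phi_\mu$ has $L^1$-norm $1/(2\mu)$ on $(-\infty,T)^2$. For every interval $I\subset(0,T)$, this implies
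\[
\|\mathcal K\chi_I-\chi_I\|_{L^1(-\infty,T)}\le\frac2\mu+\frac1{2\mu}\le\frac4\lambda .
\]
Since $|v^\Lambda+2v^\circ|\le2$ and $(v^\Lambda,v^\Lambda+2v^\circ)=|\Lambda|$, we obtain
\[
q_{\lambda,1/2}(v)-q_{\lambda,1/2}(v^\circ)=\lambda^{-2}(\mathcal Kv^\Lambda,v^\Lambda+2v^\circ)\ge\lambda^{-2}|\Lambda|-8p\lambda^{-3}.
\]
Together with \eqref{eq:upper}, this yields
\begin{equation}\label{eq:surplus}
\sum_iq_{\lambda,2}(z_i)\le q_{\lambda,1/2}(v)-\Delta_s+\frac8\nu\sum_{\ell\le\ell'}\Theta_\ell .
\end{equation}

Finally, we show that there is an absolute constant $C_3\ge27$ with
\begin{equation}\label{eq:control}
\bar\Theta_\ell\le C_3\,\Delta_s\qquad\text{for every shift $s$ and every $\ell\le\ell'$.}
\end{equation}
Write $V=V^\circ+V^\Lambda$. Then $\bar\Theta_\ell$ is at most twice the sum of the corresponding expressions \eqref{eq:avg} for $V^\circ$ and for $V^\Lambda$. Let $Z$ be the minimizer defining $q_{\lambda,1/2}(v^\circ)$. As $v^\circ$ is a grid function, \eqref{eq:lump} bounds the expression for $V^\circ$ by
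\[
6\,\|V^\circ(\cdot+h_\ell)-V^\circ\|^2_{(-\infty,T-h_\ell)}\le6\big(2\|V^\circ-Z\|+h_\ell\|Z'\|\big)^2\le6\,(8+54^2)\,q_{\lambda,1/2}(v^\circ).
\]
A point $t$ contributes to the expression for $V^\Lambda$ only if $(t,t+h_\ell)$ meets a long leaf and $\dist(t,\JJ)\le2h_\ell$. Leaves contain no point of $\JJ$, so $t$ then lies within distance $2h_\ell$ of an endpoint of that leaf. There are at most $10ph_\ell/h$ such points, and each contributes at most $h\,h_\ell^2$. The total is at most $10\cdot54^3\,p\lambda^{-3}$, which proves \eqref{eq:control}.

Now choose $\nu:=\lceil8C_3(L+1)\rceil$. By \eqref{eq:avg} and \eqref{eq:control}, the average of the last term in \eqref{eq:surplus} is at most $\min_s\Delta_s\le\avg\,\Delta_s$. Averaging \eqref{eq:surplus} thus gives \eqref{eq:goal}.
\end{proof}

\appendix
\section{Approximation of exponentials}\label{sec:app}

The space used in \eqref{eq:hp} comes from the standard technique of polynomial approximation on a geometrically graded mesh. We include the short proof.

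\begin{lemma}\label{lem:hp}
For $R\ge2$ and $\eta\in(0,\frac12]$, there is an explicit space $\XX\subset L^2(0,1)$ of piecewise polynomials, of dimension $O(\log^2(R/\eta))$, such that $\dist(H,\XX)\le\eta\|H\|_{(0,1)}$ whenever $H''=\mu^2H$ with $0\le\mu\le2R$.
\end{lemma}

\begin{proof}
Divide $(0,1)$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le\lceil\log_2(2R)\rceil$. With each of the resulting $O(\log R)$ intervals, associate the complex disc around its midpoint whose radius is the length of the interval. These discs lie in
\[
\big\{z\in\mathbb C\colon|z|\le2,\ -\tfrac1{4R}\le\operatorname{Re}z\le1+\tfrac1{4R}\big\}.
\]
Let $\|H\|_{(0,1)}=1$. We claim that the entire function $H$ is $O(\sqrt R)$ on this set.

For $\mu\ge1$, write $H=ae^{-\mu t}+be^{-\mu(1-t)}$. Both exponentials have $L^2(0,1)$-norm of order $\mu^{-1/2}$, and the cosine of their angle is $\mu/\sinh\mu\le1/\sinh1<1$. Hence $|a|+|b|=O(\sqrt\mu)$, while both exponentials are bounded by $e^{1/2}$ on the set. For $\mu\le1$, write $H=a\cosh(\mu t)+b\sinh(\mu t)/\mu$, where the second function is $t$ for $\mu=0$. By compactness, $|a|+|b|=O(1)$, and the claim follows again.

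By Cauchy's estimates, the Taylor polynomial of degree $r$ at the midpoint of each interval approximates $H$ on that interval with error $O(2^{-r}\sqrt R)$. It thus suffices to take for $\XX$ all piecewise polynomials of a suitable degree $r=O(\log(R/\eta))$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aro98} S.~Arora, \emph{Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J.~ACM, 45 (1998), pp.~753--782.

\bibitem{AS22} K.~Axiotis and M.~Sviridenko, \emph{Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime}, arXiv:2204.08274, 2022.

\bibitem{BHKM21} F.~Bestehorn, C.~Hansknecht, C.~Kirches, and P.~Manns, \emph{Mixed-integer optimal control problems with switching costs: a shortest path approach}, Math. Program., 188 (2021), pp.~621--652.

\bibitem{Buc25} C.~Buchheim, \emph{Extended formulations for binary optimal control problems}, Math. Program., 213 (2025), pp.~1039--1062.

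\bibitem{partI} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control problems with combinatorial switching constraints, Part~I: Convex relaxations}, arXiv:2203.07121, 2022.

\bibitem{partII} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control problems with combinatorial switching constraints, Part~II: Outer approximation algorithm}, arXiv:2204.07008, 2022.

\bibitem{partIII} C.~Buchheim, A.~Gr\"utering, and C.~Meyer, \emph{Parabolic optimal control problems with combinatorial switching constraints, Part~III: Branch-and-bound algorithm}, arXiv:2401.10018, 2024.

\bibitem{GR87} L.~Greengard and V.~Rokhlin, \emph{A fast algorithm for particle simulations}, J.~Comput. Phys., 73 (1987), pp.~325--348.

\bibitem{HS13} F.~M.~Hante and S.~Sager, \emph{Relaxation methods for mixed-integer optimal control of partial differential equations}, Comput. Optim. Appl., 55 (2013), pp.~197--225.

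\bibitem{IK75} O.~H.~Ibarra and C.~E.~Kim, \emph{Fast approximation algorithms for the knapsack and sum of subset problems}, J.~ACM, 22 (1975), pp.~463--468.

\bibitem{IT03} P.~Indyk and N.~Thaper, \emph{Fast image retrieval via embeddings}, in 3rd International Workshop on Statistical and Computational Theories of Vision, 2003.

\bibitem{JTK14} P.~Jain, A.~Tewari, and P.~Kar, \emph{On iterative hard thresholding methods for high-dimensional M-estimation}, in Advances in Neural Information Processing Systems~27, 2014.

\bibitem{LM22} S.~Leyffer and P.~Manns, \emph{Sequential linear integer programming for integer optimal control with total variation regularization}, ESAIM Control Optim. Calc. Var., 28 (2022), no.~66.

\bibitem{MW23} J.~Marko and G.~Wachsmuth, \emph{Integer optimal control problems with total variation regularization: Optimality conditions and fast solution of subproblems}, ESAIM Control Optim. Calc. Var., 29 (2023), no.~81.

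\bibitem{Pis81} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp.~V.

\bibitem{SBD12} S.~Sager, H.~G.~Bock, and M.~Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program., 133 (2012), pp.~1--23.

\bibitem{SZ21} S.~Sager and C.~Zeile, \emph{On mixed-integer optimal control with constrained total variation of the integer control}, Comput. Optim. Appl., 78 (2021), pp.~575--623.

\bibitem{SOG17} B.~Stellato, S.~Ober-Bl\"obaum, and P.~J.~Goulart, \emph{Second-order switching time optimization for switched dynamical systems}, IEEE Trans. Automat. Control, 62 (2017), pp.~5407--5414.

\end{thebibliography}
\end{document}
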